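\documentclass[11pt]{article}

\usepackage{amsthm,amsmath,amsfonts}

\newtheorem{thm}{Theorem}[section]

\numberwithin{equation}{section}

\begin{document}

\title{A Short Proof of a General Maximal Bernstein-type Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}



\maketitle

\begin{abstract}
Kevei and Mason (2013) showed that a Bernstein-type bound valid for all sums of
consecutive terms of a random sequence passes to the maximum of the partial sums,
under monotonicity and growth conditions on the bound. We give a short proof of
their theorem in full generality, with an explicit constant.

\textit{AMS Subject Classification:} MSC 60E15; MSC 60G10.
\end{abstract}

\section{Introduction}

Consider random variables $X_1,X_2,\ldots$ with an arbitrary dependence
structure. For $1\leq k\leq l$ write $S(k,l)=X_k+\cdots+X_l$ and
$M(k,l)=\max_{k\leq j\leq l}|S(k,j)|$. Our starting point is a Bernstein-type
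bound
\begin{equation}
P\{|S(m+1,m+n)|>t\}\leq A\exp\left\{-\frac{at^2}{n+g_n(t)}\right\},
\quad m\geq0,\ n\geq1,\ t\geq0,
\label{sum}
\end{equation}
in which $A$ and $a$ are positive constants and $g_1,g_2,\ldots$ are
non-negative functions on $(0,\infty)$ satisfying
\begin{equation}
g_k(s)\leq g_n(t)\quad\text{whenever } 1\leq k\leq n \text{ and } 0<s\leq t.
\label{mono}
\end{equation}
At $t=0$ such exponents are read as $0$.

Kevei and Mason \cite[Theorem 1.2]{KM13} proved that, if the $g_n$ do not grow
too fast, the sum in (\ref{sum}) can be replaced by the maximum. The price is a
larger constant in front and an arbitrarily small decrease of $a$. Their theorem
reads as follows.

\begin{thm}
\label{T1}
Suppose that (\ref{sum}) and (\ref{mono}) hold and that, with
$\inf\emptyset=\infty$,
\begin{equation}
\lim_{n\to\infty}\,\inf\left\{\frac{t^2}{g_n(t)\log t}:g_n(t)>\rho n\right\}
=\infty\quad\text{for each } 0<\rho<1.
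\label{growth}
\end{equation}
Fix $0<c<a$. Then, with a constant $C>0$ determined by $c$, $A$, $a$ and
$\{g_n\}_{n\geq1}$,
\begin{equation}
P\{M(m+1,m+n)>t\}\leq C\exp\left\{-\frac{ct^2}{n+g_n(t)}\right\},
\quad m\geq0,\ n\geq1,\ t\geq0.
\label{max}
\end{equation}
\end{thm}

The theorem was designed to cover the following two families of bounds.\medskip

\noindent\textbf{Example 1.}
The choice $g_n(t)=bt^{\gamma}$, with $b\geq0$ and $0<\gamma<2$, is the subject
of the earlier paper of Kevei and Mason \cite{KM11}. As noted there, the case
$b=0$ is due to M\'oricz \cite{Mo}.\smallskip

\noindent\textbf{Example 2.}
Functions of the form $g_n(t)=b_0+bt(\log n)^{\beta}$, with $b_0,b\geq0$, arise
with $\beta=1$ from an inequality of Adamczak \cite[Theorem 6]{Ad} for Markov
chains, and with $\beta=2$ from one of Merlev\`ede, Peligrad and Rio
\cite[Theorem 2]{MPR} for bounded, centered, geometrically strongly mixing
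sequences. See Examples 1 and 2 of \cite{KM13}.\medskip

The only proof of Theorem \ref{T1} that we know of is the original one, which
develops the induction in \cite{KM11}. When $g_n(t)$ is small compared with $n$,
it cuts the index range in two, at a point computed from $t$ and the functions
$g_n$ so that two exponential terms nearly balance. Otherwise it adds a single
summand, and checks that the slight change in the exponent pays for the new
term. Each of these cases is then divided again.

Our aim is to show that neither the balancing nor the one-step comparison is
needed. We prove the following explicit version of Theorem \ref{T1}, whose
growth condition involves just one value of each $g_n$.

\begin{thm}
\label{T2}
Suppose that (\ref{sum}) and (\ref{mono}) hold. Fix $0<c<a$ and put
\[
p=\sqrt{c/a},\qquad q=1-p,\qquad t_n=\sqrt{\frac{2n\log n}{a-c}}.
\]
If there are integers $n_0\geq N\geq 4/q^2$ such that
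\begin{equation}
g_n(t_n)\leq n/N\quad\text{for all } n>n_0,
\label{point}
\end{equation}
then (\ref{max}) holds with $C=(A+1)n_0$.
\end{thm}

For $t\geq t_n$ the union bound suffices, since lowering $a$ to $c$ saves a
factor $n$. For $t<t_n$ we cut the index range into at most $N$ blocks. These
are so short that the induction hypothesis gives twice the required exponent on
each of them, and the spare exponential factor cancels $C$.

The induction on $n$, the splitting $t=pt+qt$ and the separate treatment of small
$g_n(t)$ are taken from \cite{KM11,KM13}, where the splitting is credited to
M\'oricz, Serfling and Stout \cite{MSS}. Bounding a maximum by the values on a
grid and the fluctuations between grid points is a standard step in chaining and
tightness arguments; see Billingsley \cite{Bi}. No result from these works is
used in the proofs.

\begin{proof}[Proof of Theorem \ref{T2}]
Since $C>1$, only $t>0$ matters. We prove (\ref{max}) by induction on $n$, for
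all $m$ and $t$ at once. The argument is written for $m=0$; for general $m$,
shift the indices of the $X_i$ by $m$. Set $x=t^2/(n+g_n(t))$, so that the goal
is $P\{M(1,n)>t\}\leq Ce^{-cx}$. By (\ref{sum}) and (\ref{mono}),
\begin{equation}
P\{|S(1,k)|>s\}\leq A\exp\left\{-\frac{as^2}{n+g_n(s)}\right\},
\quad 1\leq k\leq n,\ s>0.
\label{each}
\end{equation}
If $n\leq n_0$, taking $s=t$ and summing over $k$ gives the bound
$nAe^{-ax}\leq Ce^{-cx}$. So let $n>n_0$, and suppose that (\ref{max}) holds for
all smaller lengths.\smallskip

\noindent\textbf{Case 1.} Let $t\geq t_n$, and put
$y=t_n^2/(2n)=(\log n)/(a-c)$. Apply (\ref{each}) once with $s=t$ and once with
$s=t_n$. As $g_n(t_n)\leq n$, we get for $1\leq k\leq n$
\[
P\{|S(1,k)|>t\}\leq Ae^{-a\max\{x,y\}}\leq Ae^{-cx-(a-c)y}=\frac{A}{n}\,e^{-cx}.
\]
Summing over $k$ settles this case.\smallskip

\noindent\textbf{Case 2.} Let $t<t_n$, so that $g_n(t)\leq n/N$ by (\ref{point}).
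We may assume $Ce^{-cx}\leq1$, as otherwise there is nothing to prove. Put
$\ell=\lfloor n/N\rfloor$, so that $1\leq\ell<n$, and let
\[
K=\{1,\ 1+(\ell+1),\ 1+2(\ell+1),\ \ldots\}\cap[1,n].
\]
This set has at most $N$ elements, because $N(\ell+1)>n$. For each
$1\leq j\leq n$ there is a $k\in K$ with $k\leq j\leq k+\ell$, and then
$|S(1,j)|\leq|S(1,k)|+M(k+1,k+\ell)$. (It does no harm if $k+\ell>n$.) Hence
\[
P\{M(1,n)>t\}\leq\sum_{k\in K}
\Big(P\{|S(1,k)|>pt\}+P\{M(k+1,k+\ell)>qt\}\Big).
\]
By (\ref{each}) and (\ref{mono}), the first probability in the sum is at most
$Ae^{-ap^2x}=Ae^{-cx}$. Since $\ell+g_\ell(qt)\leq 2n/N\leq q^2n/2$, the induction
hypothesis bounds the second by
\[
C\exp\left\{-\frac{cq^2t^2}{\ell+g_\ell(qt)}\right\}
\leq Ce^{-2ct^2/n}\leq Ce^{-2cx}\leq e^{-cx}.
\]
Therefore $P\{M(1,n)>t\}\leq N(A+1)e^{-cx}\leq Ce^{-cx}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
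In the notation of Theorem \ref{T2}, take $N=\lceil 4/q^2\rceil$. For all large
$n$ we have $t_n\geq\sqrt n>1$. If $g_n(t_n)>n/N$ for such an $n$, then
\[
\frac{t_n^2}{g_n(t_n)\log t_n}\leq\frac{2Nt_n^2}{n\log n}=\frac{4N}{a-c}.
\]
By (\ref{growth}) with $\rho=1/N$, this happens for only finitely many $n$. Thus
(\ref{point}) holds for some $n_0\geq N$ determined by $c$, $a$ and
$\{g_n\}_{n\geq1}$, and Theorem \ref{T2} gives (\ref{max}).
\end{proof}

The absolute value entered only through the triangle inequality, so the argument
also proves the Banach space version of Theorem \ref{T1} pointed out in
\cite{KM13}. In the two examples, condition (\ref{point}) can be checked
directly.\medskip

\noindent\textbf{Application 1.}
Suppose that (\ref{sum}) holds with $g_n$ as in Example 1. Then
$g_n(t_n)=O((n\log n)^{\gamma/2})=o(n)$, and Theorem \ref{T2} yields Theorem 1 of
\cite{KM11}. When $b=0$ we may take $n_0=N$. Since
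$q\geq(1-p^2)/2=(a-c)/(2a)$, in that case we obtain
\[
P\{M(m+1,m+n)>t\}\leq(A+1)\left\lceil\frac{16a^2}{(a-c)^2}\right\rceil
e^{-ct^2/n}
\]
for all $0<c<a$, $m\geq0$, $n\geq1$ and $t\geq0$.\smallskip

\noindent\textbf{Application 2.}
Suppose that (\ref{sum}) holds with $g_n$ as in Example 2. Then
$g_n(t_n)=O(\sqrt n\,(\log n)^{\beta+1/2})=o(n)$, so (\ref{max}) holds for each
$0<c<a$ with a suitable $C$. This recovers the maximal inequalities for Markov
chains and for mixing sequences derived in \cite{KM13}.\medskip

\noindent\textbf{Remark.}
Condition (\ref{point}) cannot be relaxed to $g_n(t_n)=O(n)$, as the familiar
device of a telescoping sequence shows. Let $Y_0,Y_1,\ldots$ be independent and
non-negative with $P\{Y_i>t\}=1/(e+t)$ for $t\geq0$, and let $X_i=Y_i-Y_{i-1}$.
Since $|S(m+1,m+n)|\leq\max\{Y_m,Y_{m+n}\}$, both (\ref{sum}) and (\ref{mono})
hold with $A=2$, $a=1$ and $g_n(t)=t^2/\log(e+t)$. Here $g_n(t_n)=O(n)$ for each
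$0<c<1$. However,
\[
P\{M(1,n)>n\}\geq P\{Y_0=0\}\,P\Big\{\max_{1\leq i\leq n}Y_i>n\Big\}
\longrightarrow(1-e^{-1})^2,
\]
whereas the right side of (\ref{max}) at $t=n$ tends to $0$ for all $c,C>0$.

\end{document}
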